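\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Wa}{\textup{(W$_a$)}}

\begin{document}

\title{A sharp mixing condition for almost sure convergence of the accelerated weight histogram algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
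The accelerated weight histogram (AWH) algorithm estimates free energy differences in a family of $d$ Gibbs measures by simulated tempering, with weights that are learned during the run. Hult and Wu proved that a projected version converges almost surely on a finite state space. Here the algorithm is studied without projection and on a general state space. The only mixing assumption is a weak Poincar\'e inequality, of polynomial order $a$, for the single chain that uses the exact weights. The critical order is shown to be $\kappa=\max_I(|I|-1)/\rho(I)$, where $\rho$ is the target distribution and $I$ ranges over sets of parameter values. For a uniform target, $\kappa=d-1$. If $a>\kappa$, then the free energy estimates and the adaptive ergodic averages converge almost surely, at a polynomial rate, from almost every initial condition. If $a>\kappa+(d-1)/2$, the initial weights may be arbitrary. Conversely, there is a model that satisfies the inequality for every $a<\kappa$ and in which the algorithm diverges with positive probability from every initial condition.
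\end{abstract}

\section{Introduction}

Let $\cL$ be a set of $d$ parameter values, and attach to each $\lambda\in\cL$ the Gibbs measure
\[
 \pi_\lambda(dx)=e^{-E(x,\lambda)+F(\lambda)}\nu(dx),\qquad
 F(\lambda)=-\log\int e^{-E(x,\lambda)}\nu(dx),
\]
on a state space $\cX$. The energy $E$ can be evaluated, but the free energy $F$ is unknown. The task is to compute the differences $F(\lambda)-F(\sigma)$ and expectations under the measures $\pi_\lambda$.

Simulated tempering \cite{MP92} runs a Markov chain on $\cX\times\cL$, so that good mixing at some parameter values can benefit the others. To visit the parameter values with prescribed frequencies $\rho$, it needs weights that depend on $F$. The accelerated weight histogram (AWH) algorithm \cite{L12,LLH14} learns these weights from the chain itself. The chain that would be run if $F$ were known will be called the \emph{ideal chain}. This paper asks how well the ideal chain has to mix for the learning to succeed.

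Hult and Wu \cite{HW21} proved almost sure convergence of the AWH algorithm by the ODE method of stochastic approximation. They assume that $\cX$ is finite, and they project the iterates onto a hyper-rectangle that must contain the unknown solution. A linearized form of the recursion is among the self-adjusted mixture samplers of Tan \cite{T17}. Predescu et al.\ \cite{P21} analyze an extension of it on compact subsets of Euclidean space, with smooth energies and ergodic Feller kernels. Their setting requires no mixing rate, and so it is complementary to the one considered here.

For the related Wang--Landau and self-healing umbrella sampling algorithms, convergence without projection is proved in \cite{FJKLS15,FJLS18} for Metropolis kernels whose proposal density is bounded below. Such kernels are uniformly ergodic. General results on non-compact spaces rest on drift conditions for the whole family of kernels that the algorithm may use. These are combined with reprojections in \cite{AMP05} and, for polynomially ergodic kernels, in \cite{AF12}, and with a drift condition for the parameter in \cite{ATV15}.

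In this paper the projection is removed, the state space is general, and no drift, minorization, reversibility, continuity or spectral gap is assumed. The ideal chain is required to satisfy a weak Poincar\'e inequality \cite{RW01,ALPW22} of order $a$. For reversible kernels this means exactly that variances of bounded functions decay at the rate $n^{-a}$. The main result is that the critical order is
\begin{equation}\label{eq:kappa}
 \kappa=\max_{\emptyset\neq I\subseteq\cL}\frac{|I|-1}{\rho(I)} .
\end{equation}
One has $\kappa\ge d-1$, with equality when $\rho$ is uniform. For $a>\kappa$ the algorithm converges almost surely from almost every initial condition, and for $a>\kappa+(d-1)/2$ the initial weights may be arbitrary (Theorems \ref{thm:main} and \ref{thm:erg}). For $a<\kappa$ it can diverge from every initial condition (Theorem \ref{thm:sharp}). In particular, no polynomial rate of mixing suffices for all $d$. Three questions are left open: the boundary case $a=\kappa$, the necessity of the extra $(d-1)/2$ for exceptional initial weights, and the critical order within the reversible class, which is located only in $[\kappa-1,\kappa]$.

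The exponent has the following origin. The algorithm keeps lowering the weight of the region that it occupies, and this can push the chain into regions of very small equilibrium probability. It will be shown that, in a weighted sense, $n$ steps can inflate the probability of a set by a factor of about $n^{\kappa}$ and no more. On the other side, sets that trap the ideal chain for $n$ steps have probability at most about $n^{-a}$.

The proof borrows three classical ideas: a volume argument that is valid for most initial conditions, as in Anosov's averaging theorem \cite{A60}; a comparison of forward and time-reversed paths, as in the fluctuation relation of Crooks \cite{C99}; and a bound on Dirichlet forms by entropy production, as in \cite{GPV88}. That adaptation can make recurrent chains transient is known from examples with specially designed adaptation rules \cite{LRR13,ABGK20}. In the example given here the rule is that of the AWH algorithm itself.

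Section \ref{sec:awh} describes the algorithm and the mixing condition. Free energy differences are treated in Section \ref{sec:conv} and ergodic averages in Section \ref{sec:erg}. Section \ref{sec:sharp} contains the counterexample. The known results that are used are collected in the Appendix.

\section{The Algorithm and the Mixing Condition}\label{sec:awh}

Let $\cX$ be a standard Borel space, let $\nu$ be $\sigma$-finite, and let $2\le d<\infty$. The energy is measurable with values in $(-\infty,\infty]$. It is assumed that every $F(\lambda)$ is finite and that $\min_\lambda E(x,\lambda)<\infty$ for every $x$. For each $\lambda$, let $q_\lambda$ be a Markov kernel with $\pi_\lambda q_\lambda=\pi_\lambda$. The target distribution $\rho$ on $\cL$ satisfies $\rho_{\min}=\min_\lambda\rho(\lambda)>0$. Functions on $\cL$ are regarded as vectors in $\RR^d$, with coordinatewise operations, inner product $u\cdot v$ and coordinate sum $\Sigma(u)$.

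\subsection{The recursion and its estimators}

For a design parameter $\theta\in\RR^d$ put
\[
 p(\lambda|x,\theta)=\frac{e^{-E(x,\lambda)+\theta(\lambda)}}{\sum_\sigma e^{-E(x,\sigma)+\theta(\sigma)}} .
\]
Fix a batch size $N\ge1$ and write $[j]=\lfloor j/N\rfloor$. Starting from an initial condition $(X_N,\theta_1)$, iteration $n=1,2,\dots$ of the AWH algorithm has two parts.
\begin{enumerate}
\item For $j=nN,\dots,nN+N-1$, draw $\Lambda_j$ from $p(\cdot|X_j,\theta_n)$ and then $X_{j+1}$ from $q_{\Lambda_j}(X_j,\cdot)$.
\item Form the weight histogram $W_n=nN\rho+\sum_{j:[j]=n}p(\cdot|X_j,\theta_n)$ and set
\begin{equation}\label{eq:awh}
 \theta_{n+1}=\theta_n-\log\frac{W_n}{(n+1)N\rho}.
\end{equation}
\end{enumerate}
This is Algorithm 1 of \cite{HW21}, with $N_I=N$ and the index of the states shifted by one. Iteration $n=0$ of that algorithm is one way of generating the initial condition. Let $\cF_j$ be generated by $\theta_1,X_N,\Lambda_N,\dots,\Lambda_{j-1},X_j$.

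Up to an additive constant, the optimal design parameter is $\theta_*=F+\log\rho$. Accordingly, $F(\lambda)-F(\sigma)$ is estimated by
\begin{equation}\label{eq:fest}
 \theta_n(\lambda)-\theta_n(\sigma)-\log\rho(\lambda)+\log\rho(\sigma),
\end{equation}
and $\pi_\lambda(\psi)=\int\psi\,d\pi_\lambda$ by the adaptive ergodic average
\begin{equation}\label{eq:eest}
 \frac{\sum_{j=N}^M\psi(X_j)\,p(\lambda|X_j,\theta_{[j]})}{\sum_{j=N}^M p(\lambda|X_j,\theta_{[j]})}.
\end{equation}

\subsection{The ideal chain}

Additive constants are removed by the map $\Pi u=u-\rho\cdot u$ onto the hyperplane $\HH=\{t:\rho\cdot t=0\}$. The hyperplane carries Lebesgue measure $dt$ and the norm $|t|=\max t-\min t$, which dominates the maximum norm. Put
\[
 t_n=\Pi(\theta_n-\theta_*),\qquad w_t(\lambda|x)=p(\lambda|x,\theta_*+t),\qquad \pi=\sum_\lambda\rho(\lambda)\pi_\lambda .
\]
Then $w_0(\lambda|x)\pi(dx)=\rho(\lambda)\pi_\lambda(dx)$, and with $D_t(x)=\sum_\lambda e^{t(\lambda)}w_0(\lambda|x)$,
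\begin{equation}\label{eq:D}
 w_t(\lambda|x)=\frac{e^{t(\lambda)}w_0(\lambda|x)}{D_t(x)},\qquad
 \sum_\lambda e^{-t(\lambda)}w_t(\lambda|x)=\frac1{D_t(x)} .
\end{equation}
The function $t\mapsto\log D_t(x)$ has gradient $w_t(\cdot|x)$ and a uniformly bounded Hessian. Given $\cF_j$, the state $X_{j+1}$ has law $P_{t_{[j]}}(X_j,\cdot)$, where
\[
 P_t(x,dy)=\sum_\lambda w_t(\lambda|x)q_\lambda(x,dy).
\]
The kernel $P_t$ preserves the measure $D_t\pi=\sum_\lambda\rho(\lambda)e^{t(\lambda)}\pi_\lambda$. The ideal chain has kernel $P=P_0$ and invariant law $\pi$. Below, $\|\cdot\|_2$ is the norm of $L^2(\pi)$, and $\|\cdot\|$ is the total variation norm of a measure.

\medskip\noindent\textbf{Condition \Wa.} There are an integer $\ell\ge1$ and $K<\infty$ such that, for all bounded measurable $f$ and all $s\ge1$,
\[
 \Var_\pi f\le s\big(\|f\|_2^2-\|P^\ell f\|_2^2\big)+Ks^{-a}\|f\|_\infty^2 .
\]
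By Theorem \ref{thm:wpi}, applied to $P^\ell$, this condition implies
\begin{equation}\label{eq:decay}
 \Var_\pi(P^mf)\le Cm^{-a}\|f\|_\infty^2,\qquad m\ge1 .
\end{equation}
If the $q_\lambda$ are reversible, then so is $P$, and \Wa\ is equivalent to \eqref{eq:decay}.

\begin{remark}\label{rem:finite}
If some power of $P$ is a strict contraction on the centered functions in $L^2(\pi)$, then \Wa\ holds for every $a$. This covers the setting of \cite{HW21}, where $\cX$ and the energies are finite and the $q_\lambda$ are irreducible and aperiodic, because $P$ is then irreducible and aperiodic as well.
\end{remark}

\section{Convergence of Free Energy Differences without Projection}\label{sec:conv}

The proof has three parts. A time reversal gives an almost exact formula for the change of volume in $\cX\times\HH$. This formula and \Wa\ show that the state is close to equilibrium at most times. A Lyapunov function for the limit ODE then gives stability and convergence together.

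Until Theorem \ref{thm:main} it is assumed that $|t_1|\le R$ for a constant $R$. Constants $c,C$ and those in $O(\cdot)$ may depend on $\rho$, $N$, $R$, the constants in \Wa, and the small exponents $\epsilon$ and $b$ introduced below. They are uniform in the time indices, the states and the parameter $t$.

\subsection{The update map and its time reversal}

Write $\omega=(x_0,\lambda_0,\dots,x_{N-1},\lambda_{N-1},x_N)$ for a possible path of one iteration, and $\omega_n$ for the path from $X_{nN}$ to $X_{(n+1)N}$. Given $t$ and $\omega$, put $w_k=w_t(\cdot|x_k)$ and $\bar w=N^{-1}\sum_{k<N}w_k$. Then \eqref{eq:awh} becomes
\[
 t_{n+1}=\Phi_n(t_n,\omega_n),\qquad \Phi_n(t,\omega)=t-\Pi\log\Big(1+\frac{\bar w}{n\rho}\Big).
\]
The vector $h_t(x)=1-w_t(\cdot|x)/\rho$ belongs to $\HH$. It is bounded and Lipschitz in $t$, uniformly in $x$, and
\begin{equation}\label{eq:sa}
 \Phi_n(t,\omega)=t+\frac1{nN}\sum_{k<N}h_t(x_k)+O(n^{-2}).
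\end{equation}
Since $h_t\le1$, there is a constant $C_0\ge1$ such that $t_n$ lies in
\[
 T_n=\{t\in\HH:\max t\le\log n+C_0\}.
\]
For $t\in T_n$, the vector $y=\log n+C_0-t$ is nonnegative and $\rho\cdot y=\log n+C_0$. Hence
\begin{equation}\label{eq:apriori}
 |t|\le(\log n+C_0)/\rho_{\min},\qquad t\in T_n .
\end{equation}

\begin{lemma}\label{lem:map}
The map $\Phi_n(\cdot,\omega)$ is a $1$-Lipschitz diffeomorphism of $\HH$. Its Jacobian determinant $J_n$ satisfies
\[
 \log J_n(t,\omega)=-\frac1{nN}\sum_{k<N}\sum_\lambda\frac{w_k(\lambda)(1-w_k(\lambda))}{\rho(\lambda)}+O(n^{-2}).
\]
\end{lemma}

\begin{proof}
The map $t\mapsto t-\log(1+\bar w/(n\rho))$ on $\RR^d$ commutes with the addition of constants, and it induces $\Phi_n$ on the quotient by the constants. Its derivative is
\[
 \operatorname{diag}(n\rho+\bar w)^{-1}\Big(n\operatorname{diag}(\rho)+\frac1N\sum_{k<N}w_kw_k^{\top}\Big).
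\]
This is a stochastic matrix. It therefore does not increase the oscillation $|\cdot|$, and the induced linear map has the same determinant, namely
\[
 J_n=\det\Big(\mathrm{Id}+\frac1{nN}\sum_{k<N}\frac{w_k}{\sqrt\rho}\Big(\frac{w_k}{\sqrt\rho}\Big)^{\!\top}\Big)\prod_\lambda\Big(1+\frac{\bar w(\lambda)}{n\rho(\lambda)}\Big)^{-1}>0 .
\]
Taking logarithms gives the expansion. Finally, $\Phi_n$ differs from the identity by a bounded map. It is thus a proper local diffeomorphism, and hence a diffeomorphism.
\end{proof}

Let $Q(d\omega)=\pi(dx_0)\prod_{k<N}w_0(\lambda_k|x_k)q_{\lambda_k}(x_k,dx_{k+1})$ be the law of a stationary ideal path. Given $t_n=t$ and $X_{nN}=x_0$, the path $\omega_n$ has density
\[
 \alpha(t,\omega)=\prod_{k<N}\frac{e^{t(\lambda_k)}}{D_t(x_k)}
\]
with respect to $Q(\cdot|x_0)$. To reverse time, disintegrate
\[
 \rho(\lambda)\pi_\lambda(dx)q_\lambda(x,dy)=\pi(dy)\,\hat Q(y;\lambda,dx).
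\]
Then $Q(d\omega)=\pi(dx_N)\prod_{k<N}\hat Q(x_{k+1};\lambda_k,dx_k)$. Since $\pi_\lambda q_\lambda=\pi_\lambda$, one may take $\hat Q(y;\lambda,\cX)=w_0(\lambda|y)$. For $t'\in\HH$ define
\[
 s_k=t'-\frac1{nN}\sum_{i=k}^{N-1}h_{t'}(x_i),\qquad
 \beta_n(t',\omega)=\prod_{k<N}\frac{e^{s_{k+1}(\lambda_k)}}{D_{s_{k+1}}(x_{k+1})}.
\]
The vector $s_{k+1}$ depends only on $t',x_{k+1},\dots,x_N$, so the $k$th factor is a probability density with respect to $\hat Q(x_{k+1};\cdot)$. Consequently $\beta_n(t',\cdot)$ is a probability density with respect to $Q(\cdot|x_N)$. From now on $t'=\Phi_n(t,\omega)$, and
\[
 \Gamma_n(t,\omega)=\frac{J_n(t,\omega)\beta_n(t',\omega)}{\alpha(t,\omega)},\qquad
 G_n=\prod_{i=1}^{n-1}\Gamma_i(t_i,\omega_i).
\]

\begin{lemma}\label{lem:volume}
There is a martingale $(Z_n,\cF_{nN})$, with $Z_1=0$ and $|Z_{n+1}-Z_n|\le C/n$, such that
\begin{equation}\label{eq:G}
 \log G_n=-(d-1)\log n+\Sigma(t_n)-\log D_{t_n}(X_{nN})+Z_n+O(1).
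\end{equation}
If $(X_N,t_1)$ has a density bounded by $U$ with respect to $\pi\otimes dt$, then for every measurable $\phi\ge0$,
\begin{equation}\label{eq:dual}
 \EE[G_n\phi(X_{nN},t_n)]\le U\iint\phi\,d\pi\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Changing variables from $t$ to $t'$ for each fixed $\omega$ gives
\[
 \iint\Gamma_n\,\phi(x_N,t')\,\alpha\,dQ\,dt=\iint\phi(x_N,t')\beta_n(t',\omega)\,dQ\,dt'=\iint\phi\,d\pi\,dt' .
\]
Thus one iteration, weighted by $\Gamma_n$, preserves $\pi\otimes dt$, and \eqref{eq:dual} follows by induction.

Put $\Delta_k=(nN)^{-1}\sum_{i<k}h_t(x_i)$. By \eqref{eq:sa}, $s_k=t+\Delta_k+O(n^{-2})$, and so
\[
 \log D_{s_k}(x_k)=\log D_t(x_k)+w_k\cdot\Delta_k+O(n^{-2}).
\]
Using this for $1\le k<N$, together with $s_N=t'$ and $\Delta_0=0$, one finds
\[
 \log\frac{\beta_n}{\alpha}=\log\frac{D_t(x_0)}{D_{t'}(x_N)}
 +\sum_{k<N}\big(\Delta_{k+1}(\lambda_k)-w_k\cdot\Delta_{k+1}\big)
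 +\frac1{nN}\sum_{k<N}w_k\cdot h_t(x_k)+O(n^{-2}).
\]
Along the algorithm, $\Delta_{k+1}$ is known before $\lambda_k$ is drawn from $w_k$. The first sum therefore defines a martingale increment $Z_{n+1}-Z_n$ of size $O(1/n)$. In the second sum, $w_k\cdot h_t(x_k)=1-\Sigma(w_k^2/\rho)$, and the quadratic terms cancel against those of Lemma \ref{lem:map}:
\begin{align*}
 \log J_n+\frac1{nN}\sum_{k<N}w_k\cdot h_t(x_k)
 &=\frac1{nN}\sum_{k<N}\big(1-\Sigma(w_k/\rho)\big)+O(n^{-2})\\
 &=-\frac{d-1}n+\Sigma(t')-\Sigma(t)+O(n^{-2}).
\end{align*}
Summing over the iterations proves \eqref{eq:G}.
\end{proof}

\subsection{Averaging of the noise}

Let $A(t)=\rho\cdot e^{-t}$. A function $\chi:\HH\to(0,\infty)$ is called \emph{admissible} if $\chi\le1/A$ and $\log\chi$ is $3$-Lipschitz. By \eqref{eq:D}, an admissible function satisfies
\begin{equation}\label{eq:chi}
 \chi(t)e^{-t(\lambda)}\le1/\rho_{\min},\qquad \chi(t)/D_t(x)\le1/\rho_{\min}.
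\end{equation}
The aim is to show that the weighted laws
\[
 \gamma_j(dx)=\EE\Big[\frac{\chi(t_{[j]})}{D_{t_{[j]}}(X_j)};\,X_j\in dx\Big]
\]
are nearly proportional to $\pi$. In the next two lemmas $(X_N,t_1)$ has a density bounded by $U\ge1$ with respect to $\pi\otimes dt$, and $M\ge2$. The constants do not depend on $U$, $M$ or the admissible function $\chi$.

\begin{lemma}\label{lem:density}
Let $\epsilon>0$. For $N\le j\le M$ and every measurable $O\subseteq\cX$,
\[
 \gamma_j(O)\le CUM^{\kappa+\epsilon}\pi(O)+C/M .
\]
\end{lemma}

\begin{proof}
Let $n=[j]$. By Lemma \ref{lem:volume}, for $\phi\ge0$,
\[
 \EE[e^{Z_n}\phi(X_{nN},t_n)]\le CUn^{d-1}\iint\phi(x,t)D_t(x)e^{-\Sigma(t)}\pi(dx)\,dt .
\]
Since $P_t$ preserves $D_t\pi$, the same bound holds with $X_j$ in place of $X_{nN}$. Take $\phi(x,t)=1_O(x)1_{T_n}(t)/(A(t)D_t(x))$. The right side becomes
\[
 CU\pi(O)\int_{T_n}\frac{n^{d-1}e^{-\Sigma(t)}}{A(t)}\,dt .
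\]
With $y=\log n+C_0-t\ge0$, the integrand is at most $C\exp(\Sigma(y)-\max y)$. The definition \eqref{eq:kappa}, applied to the level sets of $y$, gives
\[
 \Sigma(y)-\max y=\int_0^{\max y}\big(\#\{y>z\}-1\big)dz\le\kappa\int_0^\infty\rho(y>z)\,dz=\kappa(\log n+C_0).
\]
By \eqref{eq:apriori}, the integral over $T_n$ is thus at most $CM^{\kappa}(\log M)^{d-1}$. This bounds the contribution to $\gamma_j(O)$ of the event $\{e^{Z_n}\ge M^{-\epsilon/2}\}$ by $CUM^{\kappa+\epsilon}\pi(O)$. By Azuma's inequality the complementary event has probability at most $\exp(-c\log^2M)\le C/M$, and the weight is bounded by \eqref{eq:chi}.
\end{proof}

\begin{lemma}\label{lem:entropy}
There are functions $f_j\ge0$ with $\gamma_j=f_j^2\pi$, and the quantities
\[
 \delta_j=\iint\big(f_j(x)-f_{j+1}(y)\big)^2\pi(dx)P(x,dy)
\]
satisfy $\sum_{j=N}^M\delta_j\le C\log(UM)$.
\end{lemma}

\begin{proof}
For fixed $n$, the variable $G_n$ is bounded below by a positive constant. By \eqref{eq:dual}, $(X_{nN},t_n)$ therefore has a bounded density $u_n$, supported in $\cX\times T_n$. Its entropy $H_n=\EE\log u_n(X_{nN},t_n)$ is finite. Moreover $H_1\le\log U$, and $H_n\ge-\log\operatorname{vol}(T_n)$ by Jensen's inequality.

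Consider the forward and backward probability measures on pairs $(t,\omega)$,
\[
 \mathbb F_n=u_n(x_0,t)\,\alpha(t,\omega)\,dQ\,dt,\qquad
 \mathbb B_n=u_{n+1}(x_N,t')\,\beta_n(t',\omega)J_n(t,\omega)\,dQ\,dt .
\]
The first is the law of $(t_n,\omega_n)$, which shows that $\gamma_j\ll\pi$. Their relative entropy is
\[
 \KL(\mathbb F_n|\mathbb B_n)=H_n-H_{n+1}-\EE\log\Gamma_n(t_n,\omega_n).
\]
Put $\eta_n=\KL(\mathbb F_n|\mathbb B_n)+n^{-2}$. By \eqref{eq:G} and \eqref{eq:apriori},
\[
 \sum_{n\le M}\eta_n\le H_1-H_{M+1}-\EE\log G_{M+1}+2\le C\log(UM).
\]
It remains to prove that $\delta_j\le C\eta_n$ for $j=nN+k$, $0\le k<N$.

Let $\mathsf h$ be the Hellinger distance (see the Appendix). If $g$ and $g'$ are positive functions of $(t,\omega)$, bounded by $1/\rho_{\min}$, with $|\log(g/g')|\le C/n$, then
\begin{equation}\label{eq:hell}
 \mathsf h(g\mathbb F_n,g'\mathbb B_n)^2\le C\,\mathsf h(\mathbb F_n,\mathbb B_n)^2+Cn^{-2}\le C\eta_n .
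\end{equation}
The same bound holds for the images of the two measures under any measurable map. Write $s=s_{k+1}$, and let $\hat f^2\pi$ be the $x_{k+1}$-marginal of $(\chi(s)/D_s(x_{k+1}))\,\mathbb B_n$. Two choices of $g,g'$ will be made. Both are allowed, by \eqref{eq:chi} and because $s,t,t'$ are within $O(1/n)$ of each other.

First take $g=\chi(t)e^{-t(\lambda_k)}$ and $g'=\chi(s)e^{-s(\lambda_k)}$. These weights cancel the numerators of the $k$th factors of $\alpha$ and $\beta_n$. Condition $\mathbb F_n$ on $t$ and the path up to $x_k$, and condition $\mathbb B_n$ on $t'$ and the path from $x_{k+1}$ on. This shows that the $(x_k,x_{k+1})$-marginals of $g\mathbb F_n$ and $g'\mathbb B_n$ are
\[
 f_j(x)^2\pi(dx)P(x,dy)\qquad\text{and}\qquad\hat f(y)^2\pi(dx)P(x,dy).
\]
By \eqref{eq:hell}, $\iint(f_j(x)-\hat f(y))^2\pi(dx)P(x,dy)\le C\eta_n$.

Next take $g=\chi(t'')/D_{t''}(x_{k+1})$, where $t''=t$ if $k<N-1$ and $t''=t'$ if $k=N-1$, and take $g'=\chi(s)/D_s(x_{k+1})$. The $x_{k+1}$-marginals are $f_{j+1}^2\pi$ and $\hat f^2\pi$, so $\|f_{j+1}-\hat f\|_2^2\le C\eta_n$. The triangle inequality gives $\delta_j\le C\eta_n$.
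\end{proof}

\begin{proposition}\label{prop:avg}
Assume \Wa\ and one of the following.
\begin{enumerate}
\item[(i)] $a>\kappa$, and $(X_N,t_1)$ has a bounded density with respect to $\pi\otimes dt$.
\item[(ii)] $a>\kappa+(d-1)/2$, and $X_N$ has a bounded density with respect to $\pi$.
\end{enumerate}
Then there are $\epsilon\in(0,1/3)$, depending only on $a$ and $\rho$, and $C<\infty$, which may also depend on the density bound, such that for all admissible $\chi$ and all $M$,
\begin{equation}\label{eq:avg}
 \sum_{j=N}^M\|\gamma_j-\gamma_j(\cX)\pi\|\le CM^{1-\epsilon}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $M$. Suppose first that the joint density is bounded by $U=CM^u$, where $u\ge0$ and
\begin{equation}\label{eq:eps}
 u+\kappa+3\epsilon\le a(1-3\epsilon).
\end{equation}
Let $L=CUM^{\kappa+\epsilon}$ be the coefficient in Lemma \ref{lem:density}, and put $\tilde f_j=\min(f_j,\sqrt L)$. That lemma, with $O=\{f_j^2>L\}$, gives
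\[
 \|f_j-\tilde f_j\|_2^2\le\pi\big((f_j^2-L)^+\big)\le C/M .
\]
Let $(Y_i)$ be a stationary ideal chain. Conditional expectation minimizes the mean square error, and truncation is a contraction. Hence, for $j\ge N+\ell$,
\begin{align*}
 \|\tilde f_j\|_2^2-\|P^\ell\tilde f_j\|_2^2&=\EE\big(\tilde f_j(Y_\ell)-P^\ell\tilde f_j(Y_0)\big)^2\\
 &\le\EE\big(\tilde f_j(Y_\ell)-\tilde f_{j-\ell}(Y_0)\big)^2\le\ell\sum_{i=j-\ell}^{j-1}\delta_i .
\end{align*}
Apply \Wa\ to $\tilde f_j$ with $s=M^{1-3\epsilon}$, and note that $\|f_j\|_2\le C$ for all $j$. By Lemma \ref{lem:entropy} and \eqref{eq:eps},
\[
 \sum_{j=N}^M\Var_\pi f_j\le C+CM^{1-3\epsilon}\log M+CM^{1+u+\kappa+\epsilon-a(1-3\epsilon)}\le CM^{1-2\epsilon}.
\]
Since $\|\gamma_j-\gamma_j(\cX)\pi\|\le2\pi(|f_j^2-\pi(f_j)^2|)\le C(\Var_\pi f_j)^{1/2}$, the Cauchy--Schwarz inequality gives \eqref{eq:avg}. In case (i), take $u=0$; then \eqref{eq:eps} holds for small $\epsilon$.

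In case (ii), put $\eta=M^{-1/2-\epsilon}$. Consider a second run started from $(X_N,t_1+\eta\xi)$, where $\xi$ is independent and uniform on the unit ball of $\HH$. Its initial density is at most $CM^u$ with $u=(d-1)(1/2+\epsilon)$, and \eqref{eq:eps} again holds for small $\epsilon$. So its weighted laws $\gamma_j'$ satisfy \eqref{eq:avg}.

Condition on $(X_N,t_1,\xi)$. By Lemma \ref{lem:map}, the parameters that the two runs compute from the same sequence of states stay within distance $\eta$. By Hoeffding's lemma, the two conditional laws of each $\Lambda_j$ then have relative entropy at most $\eta^2$. The chain rule and Pinsker's inequality show that the two laws of the path up to time $M$ differ by at most $C\sqrt M\eta$ in total variation. The weight $\chi(t)/D_t(x)$ is bounded and uniformly Lipschitz in $t$. Therefore $\|\gamma_j-\gamma_j'\|\le CM^{-\epsilon}$ for $j\le M$, and \eqref{eq:avg} holds for the original run.
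\end{proof}

\subsection{A Lyapunov function for the limit ODE}

The limit ODE identified in \cite{HW21} is $\dot t=1-p_t/\rho$, where $p_t=\rho e^t/B(t)$ and $B(t)=\rho\cdot e^t$. The Lyapunov function used there is bounded. Here an unbounded one is used,
\[
 V(t)=A(t)^b-1,\qquad 0<b\le1,
\]
chosen so that the noise term in its drift can be estimated by Proposition \ref{prop:avg}.

\begin{lemma}\label{lem:lyap}
On $\HH$ one has $V(t)\ge c\min(|t|^2,1)$, the Hessian of $V$ is $O(A^b)$, and
\[
 \nabla V(t)\cdot h_t(x)\le-bV(t)+b\sum_\lambda\frac{A(t)^{b-1}p_t(\lambda)}{D_t(x)}\,h_0(x)(\lambda).
\]
\end{lemma}

\begin{proof}
The lower bound follows from $A(t)-1=\rho\cdot(e^{-t}-1+t)$. The bound on the Hessian holds because the first and second derivatives of $A$ are $O(A)$. By \eqref{eq:D},
\[
 \nabla V(t)\cdot h_t(x)=bA^{b-1}\Big(\frac1{D_t(x)}-A\Big)
 =b\Big(\frac{A^{b-1}}B-A^b\Big)+\frac{bA^{b-1}}{D_t(x)}\Big(1-\frac{D_t(x)}B\Big).
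\]
Jensen's inequality gives $A,B\ge1$, so the first term is at most $-bV$. In the second term, $1-D_t(x)/B=p_t\cdot h_0(x)$.
\end{proof}

\subsection{Convergence of the design parameters}

\begin{theorem}\label{thm:main}
Let $\{\theta_n\}$ be generated by the unprojected AWH algorithm \eqref{eq:awh}, with any batch size $N$. Assume \Wa\ and one of the following.
\begin{enumerate}
\item[(i)] $a>\kappa$, and the law of $(X_N,t_1)$ is absolutely continuous with respect to $\pi\otimes dt$.
\item[(ii)] $a>\kappa+(d-1)/2$, the law of $X_N$ is absolutely continuous with respect to $\pi$, and $\theta_1$ is arbitrary.
\end{enumerate}
Then there are $c>0$, depending only on $a$ and $\rho$, and a finite random scalar $\zeta$ such that, almost surely,
\[
 \theta_n=\theta_*+\zeta+O(n^{-c}),
\]
with a random implied constant.
\end{theorem}

\begin{proof}
The initial law is a countable mixture of laws under which $t_1$ and the relevant density are bounded. It may therefore be assumed that Proposition \ref{prop:avg} applies. Choose $b>0$ so that $b+b'<\epsilon$, where $b'=b/\rho_{\min}$. By \eqref{eq:apriori}, $A^b\le C_1n^{b'}$ on $T_n$ for some $C_1$.

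Put $v_n=\EE V(t_n)$. Taylor's formula, \eqref{eq:sa} and Lemma \ref{lem:lyap} give
\begin{equation}\label{eq:rec}
 v_{n+1}\le\Big(1-\frac bn\Big)v_n+\frac{e_n}n+Cn^{b'-2},
\end{equation}
where
\[
 e_n=\sum_{j:[j]=n}\sum_\lambda\Big|\EE\Big[\frac{A(t_n)^{b-1}p_{t_n}(\lambda)}{D_{t_n}(X_j)}h_0(X_j)(\lambda)\Big]\Big|.
\]
For fixed $M$ and $\lambda$, the function
\[
 \chi(t)=\min\Big(\frac{A(t)^b}{C_1M^{b'}},1\Big)\frac{p_t(\lambda)}{A(t)}
\]
is admissible, because $\log A$ and $\log p_t(\lambda)$ are $1$-Lipschitz. For $n\le M$, the expectation in $e_n$ equals $C_1M^{b'}\int h_0(x)(\lambda)\gamma_j(dx)$. Since $h_0$ is bounded and $\pi(h_0)=0$, Proposition \ref{prop:avg} yields $\sum_{n\le M}e_n\le CM^{1+b'-\epsilon}$. Summation over dyadic blocks shows that $\sum_nn^{b-1}e_n<\infty$.

Multiply \eqref{eq:rec} by $(n+1)^b$ and use $(n+1)^b(1-b/n)\le n^b$. It follows that $n^bv_n$ is bounded, and so
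\begin{equation}\label{eq:mse}
 \EE\min(|t_n|^2,1)\le Cn^{-b}.
\end{equation}
For $n_i=\lceil i^{4/b}\rceil$, Markov's inequality gives $\PP(|t_{n_i}|>1/i)\le Ci^{-2}$. Moreover $|t_{n+1}-t_n|\le C/n$, so that $|t_n-t_{n_i}|\le C/i$ for $n_i\le n\le n_{i+1}$. By the Borel--Cantelli lemma, $t_n=O(n^{-b/4})$ almost surely. Finally, \eqref{eq:awh} gives $\rho\cdot(\theta_{n+1}-\theta_n)=O(n^{-2})$, so $\rho\cdot\theta_n$ converges with error $O(1/n)$.
\end{proof}

\begin{corollary}\label{cor:fe}
Under the assumptions of Theorem \ref{thm:main}, the estimate \eqref{eq:fest} equals $F(\lambda)-F(\sigma)+O(n^{-c})$ almost surely. In the setting of \cite{HW21} this holds for the unprojected algorithm from every initial condition.
\end{corollary}

\begin{proof}
The error of \eqref{eq:fest} is $t_n(\lambda)-t_n(\sigma)$. The second claim follows from Remark \ref{rem:finite} and case (ii), since $\pi$ then charges every point.
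\end{proof}

\section{Convergence of Adaptive Ergodic Averages}\label{sec:erg}

The estimates of the previous section also control the correlations of the states. This gives the convergence of ergodic averages under the same assumptions.

\begin{theorem}\label{thm:erg}
Under the assumptions of Theorem \ref{thm:main} there is $c>0$ such that, for every bounded measurable $\psi$ and every $\lambda\in\cL$, the average \eqref{eq:eest} equals $\pi_\lambda(\psi)+O(M^{-c})$ almost surely.
\end{theorem}

\begin{proof}
As before, it may be assumed that \eqref{eq:avg} and \eqref{eq:mse} hold. For $\chi=1/A$, the weight $\chi(t)/D_t(x)$ differs from $1$ by at most $C\min(|t|,1)$. Hence
\begin{equation}\label{eq:law}
 \sum_{j=N}^M\|\PP(X_j\in\cdot)-\pi\|\le CM^{1-b/2}.
\end{equation}
Let $|g|\le1$ and $\pi(g)=0$. Since $\|P_t(x,\cdot)-P(x,\cdot)\|\le C\min(|t|,1)$, a telescoping sum and \eqref{eq:mse} give
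\[
 \EE\big|\EE[g(X_{j+m})|\cF_j]-P^mg(X_j)\big|\le Cmj^{-b/2}.
\]
By \eqref{eq:decay}, $\EE|P^mg(X_j)|\le Cm^{-a/2}+\|\PP(X_j\in\cdot)-\pi\|$. Let $\bar g_M=M^{-1}\sum_{j=N}^Mg(X_j)$. Separate the pairs of indices at distance less than $m$ from the others, and use \eqref{eq:law}, to obtain
\[
 \EE\bar g_M^2\le\frac{2m}M+\frac2M\sum_{j=N}^M\EE\big|\EE[g(X_{j+m})|\cF_j]\big|\le C\big(mM^{-b/2}+m^{-a/2}\big).
\]
As $a>1$, the choice $m=\lceil M^{b/4}\rceil$ gives $\EE\bar g_M^2\le CM^{-b/8}$. Also $|\bar g_{M+1}-\bar g_M|\le2/M$. The argument following \eqref{eq:mse} then shows that $\bar g_M=O(M^{-b/32})$ almost surely.

By Theorem \ref{thm:main}, $p(\lambda|X_j,\theta_{[j]})=w_0(\lambda|X_j)+O(j^{-c})$. After division by $M$, the numerator and the denominator of \eqref{eq:eest} therefore converge at a polynomial rate. Their limits are $\pi(\psi\,w_0(\lambda|\cdot))=\rho(\lambda)\pi_\lambda(\psi)$ and $\rho(\lambda)$.
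\end{proof}

\section{Sharpness of the Exponent}\label{sec:sharp}

In this section a model is built in which the algorithm drives the chain through an infinite sequence of wells of rapidly decreasing mass. Consecutive wells are joined by ladders that act as valves. A ladder is easy to cross when the chain first passes through it, and the subsequent adaptation closes it.

\subsection{Construction of the model}

Let $I$ attain the maximum in \eqref{eq:kappa}, and let $r=|I|\ge2$. List its elements periodically as $\sigma_k$, $k\in\mathbb Z$, with $\sigma_{k+r}=\sigma_k$, and put $\rho_k=\rho(\sigma_k)<1$. For $k\ge r$ define
\[
 \tau_k=\sum_{i=k-r}^{k-1}\rho_i\,i^5,\qquad b_k=k^5-(k-r+1)^5,\qquad L_k=\lceil e^{\tau_{k+2}-\tau_{k+1}}\rceil .
\]
Starting from $m_r=1$, let
\[
 c_k=m_ke^{-b_k-\tau_{k+1}},\qquad c_k'=c_ke^{b_k-k^3}/L_k,\qquad m_{k+1}=c_ke^{\tau_{k+1}+2k^3}.
\]
Then $\tau_k=\rho(I)k^5+O(k^4)$, and $\tau_{k+1}-\tau_k=\rho_k(k^5-(k-r)^5)$ is of exact order $k^4$. Since $m_{k+1}=m_ke^{-b_k+2k^3}$,
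\begin{equation}\label{eq:mass}
 \log m_k=-(r-1)k^5+O(k^4)=-\kappa\tau_k+O(k^4).
\end{equation}

The state space consists of a point $o$ and of blocks indexed by $k\ge r$. Block $k$ contains the well $z_k$ and ladder $k$, whose sites are $(k,i,\pm)$, $1\le i\le L_k$. Directed edges carry a label in $\cL$ and a weight, as follows.
\begin{enumerate}
\item There is a loop at $z_k$, with label $\sigma_k$ and weight $m_k$.
\item The edges of the cycle
\[
 z_k\to(k,1,+)\to\dots\to(k,L_k,+)\to z_{k+1}\to(k,L_k,-)\to\dots\to(k,1,-)\to z_k
\]
have label $\sigma_{k+1}$ and weight $c_k$.
\item The rungs $(k,i,+)\rightleftarrows(k,i,-)$ have label $\sigma_k$ and weight $c_k'$.
\item For each $x$ in block $k$ and each $\lambda\in\cL$, there are edges $x\rightleftarrows o$ with label $\lambda$ and weight $e^{-\tau_{k+3}}\mu_\lambda^0(x)+e^{-k^6}$. Here $\mu_\lambda^0(x)$ is the total weight of the edges in 1--3 that leave $x$ and have label $\lambda$.
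\item For each $\lambda\in\cL$ there is a loop at $o$, with label $\lambda$ and weight $1$.
\end{enumerate}
Let $\mu_\lambda(x)$ be the total weight of all edges with label $\lambda$ that leave $x$, and let $q_\lambda$ choose one of them with probability proportional to its weight. Take $\nu$ to be counting measure and $E(x,\lambda)=-\log\mu_\lambda(x)$.

\begin{lemma}\label{lem:model}
The energies and free energies are finite, and each $q_\lambda$ is irreducible and aperiodic with invariant law $\pi_\lambda$. Condition \Wa\ holds, with $\ell=1$, for every $a<\kappa$.
\end{lemma}

\begin{proof}
For each label, the incoming and outgoing weights agree at every state, so $\mu_\lambda q_\lambda=\mu_\lambda$. Block $k$ has mass $O(m_k)$, which is summable by \eqref{eq:mass}. The edges in 4 and 5 give positivity of $\mu_\lambda$, irreducibility and aperiodicity.

For $|f|\le1$, let $\varphi(x)=\sum_yP(x,y)(f(y)-f(o))^2\le4$. The variance of $f$ under $P(x,\cdot)$ is at least $P(x,o)\varphi(x)$, and its $\pi$-average is $\|f\|_2^2-\|Pf\|_2^2$. Therefore
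\[
 \Var_\pi f\le\pi(\varphi)\le s\big(\|f\|_2^2-\|Pf\|_2^2\big)+4\pi\{x:P(x,o)<1/s\}.
\]
One has $P(o,o)>0$, and $P(x,o)\ge e^{-\tau_{k+3}}/2$ on block $k$. By \eqref{eq:mass}, the last term is at most $s^{-\kappa+o(1)}$ as $s\to\infty$.
\end{proof}

The valve effect rests on the following elementary fact.

\begin{lemma}\label{lem:ladder}
Consider a walk on a ladder of length $L$ that takes the rung with probability $\phi/(1+\phi)$ and otherwise advances along the cycle. If it enters at one end, then it leaves at the other end with probability at most $1/L+1/(L\phi)$. Its expected time in the ladder is at most $2L(1+\phi)$.
\end{lemma}

\begin{proof}
Let $s=\phi/(1+\phi)$, and let $p_L$ be the crossing probability, which is the same from both ends. A single level is crossed if its rung is used an even number of times, so $p_1=1/(1+s)$. Summing over the reflections between the first $L$ levels and the last one gives
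\[
 p_{L+1}=\frac{p_Lp_1}{1-(1-p_L)(1-p_1)}.
\]
Hence $1/p_L=1+Ls$, which proves the first claim. Let $\mathsf K$ be the transition matrix restricted to the ladder, and let $\iota$ be the indicator of the two entrance sites. The constant row vector $u=1+\phi$ satisfies $u=\iota+u\mathsf K$. Thus $\sum_n\iota\mathsf K^n\le u$, and summing over the $2L$ sites proves the second claim.
\end{proof}

\subsection{Passage from one well to the next}

Fix a deterministic initial condition, on which the constants may now depend. All asymptotic notation refers to $k\to\infty$ and is uniform in the history of the run. Put $y_j=\log[j]-\theta_{[j]}$. At time $j$ the algorithm chooses an outgoing edge with label $\lambda$ with probability proportional to $e^{-y_j(\lambda)}$ times its weight. By \eqref{eq:awh}, for $N\le i\le j$,
\begin{equation}\label{eq:y}
 y_j-y_i=\sum_{l=i}^{j-1}\frac{p(\cdot|X_l,\theta_{[l]})}{l\,\rho}+O(1/i).
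\end{equation}

The chain is meant to reach $z_k$ at about time $e^{\tau_k}$, with $y$ close to the vector $\bar y_k$ on $I$ given by $\bar y_k(\sigma_i)=i^5$ for $k-r\le i<k$. For a time $S$, measure the deviations by
\[
 e=y_S-\bar y_k\ \text{ on } I,\qquad g_i=e(\sigma_{i+1})-e(\sigma_i),\qquad v=\log S-\tau_k .
\]
The time $S$ is called \emph{$k$-regular} if
\[
 X_S=z_k,\qquad\max_i|g_i|\le k^2,\qquad|v-g_{k-1}|\le k .
\]

\begin{lemma}\label{lem:stage}
Let $k$ be large, and condition on a history $\cF_S$ for which $S$ is $k$-regular. With probability at least $1-Ce^{-k}$, the chain stays in blocks $k-1$ and $k$ until it reaches $z_{k+1}$, and it does so at a $(k+1)$-regular time.
\end{lemma}

\begin{proof}
Put $H=\lceil e^{\tau_{k+1}+k^3}\rceil$ and $R=\lfloor S^{1/4}\rfloor$. Call a quantity \emph{negligible} if it is $O(e^{-ck^5})$. Since $H/S=e^{O(k^4)}$, \eqref{eq:y} shows that for $S\le j\le2H$ all coordinates of $y_j$ are $O(k^5)$, and those in $I$ differ by $O(k^4)$. During this period the following statements hold.
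\begin{enumerate}
\item[(a)] From blocks $k-1$ and $k$, a step leads to $o$ with probability at most $e^{-\tau_{k+2}}+e^{-k^6+O(k^5)}\le2e^{-\tau_{k+2}}$. The probability that such a step occurs before time $2H$ is thus $O(e^{-ck^4})$.
\item[(b)] The quantity $1-p(\sigma_k|z_k,\theta_{[j]})$ is negligible.
\item[(c)] From $z_k$, ladder $k-1$ is entered with probability at most $\varepsilon_k=c_{k-1}/m_k=e^{-\tau_k-2k^3+O(k^2)}$. Ladder $k$ is entered with probability $(1+o(1))e^{y_j(\sigma_k)-y_j(\sigma_{k+1})}c_k/m_k$.
\end{enumerate}
Let $T$ be the first time $j\ge S$ at which $j=H$, or the chain is neither at $z_k$ nor in ladder $k-1$, or it has spent more than $R^2$ steps in that ladder since time $S$. By (b) and \eqref{eq:y},
\begin{equation}\label{eq:ypath}
 y_j=y_S+\rho_k^{-1}\log(j/S)\,1_{\{\sigma_k\}}+o(1),\qquad S\le j\le T .
\end{equation}

\emph{Step 1: the chain does not go back.} Suppose that it leaves $z_k$ for ladder $k-1$ at a time $j<T$. Since $y_S(\sigma_k)-y_S(\sigma_{k-1})=-b_{k-1}+g_{k-1}$, the odds of taking a rung are
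\[
 \phi_j=e^{y_j(\sigma_k)-y_j(\sigma_{k-1})}\frac{c_{k-1}'}{c_{k-1}}=\frac{e^{-k^3+O(k^2)}}{L_{k-1}}\Big(\frac jS\Big)^{1/\rho_k}.
\]
For $R$ steps, the excursion can be coupled with the walk of Lemma \ref{lem:ladder} with $\phi=\phi_j$. By \eqref{eq:y} and (a), the coupling fails with probability $O(R^2/S+Re^{-\tau_{k+2}})$, which is negligible. That walk stays in the ladder for $R$ steps with probability at most $2L_{k-1}(1+\phi_j)/R=e^{O(k^4)}/R$, which is also negligible. So the probability that some excursion begun before $T$ fails to return to $z_k$ within $R$ steps is at most
\[
 \varepsilon_k\sum_{j=S}^H\Big(\frac1{L_{k-1}}+e^{k^3+O(k^2)}\Big(\frac Sj\Big)^{1/\rho_k}+Ce^{-ck^5}\Big)\le e^{-k^3+O(k^2)}.
\]
Here $H/L_{k-1}\le2e^{\tau_k+k^3}$, $S=e^{\tau_k+O(k^2)}$ and $\rho_k<1$ were used. The expected number of these excursions is at most $\varepsilon_kH=e^{O(k^4)}$, so there are fewer than $R$ of them except with negligible probability. Outside an event of probability $O(e^{-k})$, therefore, either $T=H$ or $X_T=(k,1,+)$.

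\emph{Step 2: the chain leaves on schedule.} Define
\[
 \Delta_j=(\log j-\tau_{k+1}-v)/\rho_k,\qquad \xi_j=v-g_k+(1+\rho_k)\Delta_j .
\]
On $I$, relation \eqref{eq:ypath} can be written as
\begin{equation}\label{eq:ynew}
 y_j=\bar y_{k+1}+e+\Delta_j1_{\{\sigma_k\}}+o(1).
\end{equation}
In particular $y_j(\sigma_k)-y_j(\sigma_{k+1})=b_k-g_k+\Delta_j+o(1)$. By (c), if $j<T$ and $X_j=z_k$, the next step enters ladder $k$ with probability $(1+o(1))e^{\xi_j}/j$.

The quantity $\xi_j$ is affine in $\log j$ with slope $1+1/\rho_k$, and $\xi_S<-k<k<\xi_H$. The probability of an entry from a time $j<T$ with $\xi_j<-k$ is thus $O(e^{-k})$. The times with $k-1\le\xi_j\le k$ form an interval $[j_1,j_2]$ with $cj_1\le j_2-j_1\le Cj_1$. If $T>j_2$, the chain is at $z_k$ at all but $R^2=o(j_1)$ of these times, and each of them gives a chance of entry of at least $ce^k/j_1$. The probability that $T>j_2$ and all these chances are missed is at most $\exp(-ce^k)$.

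Together with Step 1, this shows that with probability $1-O(e^{-k})$ the chain leaves $z_k$ for ladder $k$ at a time $j=T-1$ with $|\xi_j|\le k$. Since $|v-g_{k-1}|\le k$, at that time
\begin{equation}\label{eq:Delta}
 \Big|\Delta_j-\frac{g_k-g_{k-1}}{1+\rho_k}\Big|\le2k .
\end{equation}

\emph{Step 3: the arrival is regular.} In the next $L_k+1$ steps, $y$ changes by $o(1)$. By \eqref{eq:ynew} and \eqref{eq:Delta}, the odds of taking a rung of ladder $k$ during these steps are $e^{-k^3+O(k^2)}/L_k$. With probability $1-O(e^{-k})$ the chain therefore goes straight to $z_{k+1}$.

On arrival, up to errors $o(1)$, the deviations relative to $\bar y_{k+1}$ and $\tau_{k+1}$ are
\[
 v'=v+\rho_k\Delta_j,\qquad g_{k-1}'=g_{k-1}+\Delta_j,\qquad g_k'=g_k-\Delta_j ,
\]
and the other $g_i$, with $i$ taken modulo $r$, are unchanged. Hence $|v'-g_k'|=|\xi_j|+o(1)\le k+1$. By \eqref{eq:Delta}, $g_{k-1}'$ and $g_k'$ are within $2k+o(1)$ of the convex combinations
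\[
 \frac{\rho_kg_{k-1}+g_k}{1+\rho_k}\qquad\text{and}\qquad\frac{g_{k-1}+\rho_kg_k}{1+\rho_k}.
\]
So $\max_i|g_i'|\le k^2+2k+o(1)\le(k+1)^2$.
\end{proof}

\subsection{Divergence below the critical exponent}

\begin{theorem}\label{thm:sharp}
For every target distribution $\rho$ there is a model on a countable state space, with finite energies and irreducible aperiodic kernels $q_\lambda$, such that the following statements hold.
\begin{enumerate}
\item[(i)] Condition \Wa\ holds for every $a<\kappa$.
\item[(ii)] For every batch size and every initial condition, with positive probability, $X_j$ eventually leaves every finite set for good and the estimates \eqref{eq:fest} are unbounded for some pair $\lambda,\sigma$.
\end{enumerate}
If $\kappa>1$, there is also such a model with reversible kernels $q_\lambda$, with $\kappa-1$ in place of $\kappa$ in (i).
\end{theorem}

\begin{proof}
Statement (i) is Lemma \ref{lem:model}. For (ii), it is first shown that for every large $k$ there is a $k$-regular time with positive probability. Every finite path along edges has positive probability, so it suffices to exhibit one suitable path.

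Move to $o$ and stay there until time $\lceil\exp(\rho(I)(k-r)^5)\rceil$. For a path that stays at $o$, each map $\Phi_n$ fixes the point $t$ with $w_t(\cdot|o)=\rho$. By Lemma \ref{lem:map}, the coordinates of $y$ therefore differ by $O(1)$ throughout. Next, for $i=k-r+1,\dots,k-1$ in turn, stay at $z_i$ while the logarithm of time increases by $\rho_i(i^5-(k-r)^5)$, up to rounding. Finally move to $z_k$. All moves between wells pass through $o$.

The coordinates of $y$ differ by $O(k^4)$ along this path, so estimate (b) in the proof of Lemma \ref{lem:stage} applies at each of these wells. By \eqref{eq:y}, the arrival time $S$ satisfies $\log S=\tau_k+o(1)$ and
\[
 y_S(\sigma_i)-y_S(\sigma_{k-r})=i^5-(k-r)^5+O(1),\qquad k-r\le i<k .
\]
Thus $S$ is $k$-regular for large $k$.

Given this path, Lemma \ref{lem:stage} shows that all later passages succeed with probability at least $\prod_{l\ge k}(1-Ce^{-l})>0$. On that event the chain leaves every block for good. At the successive $l$-regular times $j$,
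\[
 \theta_{[j]}(\sigma_l)-\theta_{[j]}(\sigma_{l-1})=b_{l-1}+O(l^2)\to\infty .
\]
There are only finitely many pairs $(\sigma_l,\sigma_{l-1})$, so (ii) follows.

For the reversible model, replace ladder $k$ by the two edges $z_k\rightleftarrows z_{k+1}$, with label $\sigma_{k+1}$ and weight $c_k=m_ke^{-b_k-\tau_{k+1}}$, and set $m_{k+1}=c_ke^{\tau_{k+2}+2k^3}$. All weights are now symmetric, so the $q_\lambda$ are reversible. Instead of \eqref{eq:mass} one has $\log m_k=-(\kappa-1)\tau_k+O(k^4)$, and the proof of Lemma \ref{lem:model} gives \Wa\ for $a<\kappa-1$. In Lemma \ref{lem:stage}, Step 1 reduces to the bound $Hc_{k-1}/m_k\le e^{-k^3+O(k^2)}$ on the probability of a step back. Entering ladder $k$ is replaced by arriving at $z_{k+1}$, and the rest of the proof is unchanged.
\end{proof}

\appendix
\section{Results Used in the Proofs}

The following statement is Theorem 8 and Lemma 15 of \cite{ALPW22}, together with Proposition 24 and Remark 25 there for the converse. Write $\operatorname{osc}f$ for the essential oscillation of $f$.

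\begin{theorem}\label{thm:wpi}
Let $\mathsf K$ be a Markov kernel with invariant law $\pi$, and let $a>0$. Suppose that
\[
 \Var_\pi f\le s\big(\|f\|_2^2-\|\mathsf Kf\|_2^2\big)+c_0s^{-a}(\operatorname{osc}f)^2
\]
for all bounded $f$ and all $s>0$. Then
\[
 \Var_\pi(\mathsf K^nf)\le c_0(1+a)^{1+a}n^{-a}(\operatorname{osc}f)^2,\qquad n\ge1.
\]
If $\mathsf K$ is reversible, the converse holds up to the value of the constant.
\end{theorem}

In this inequality $\operatorname{osc}f$ may be replaced by $\|f\|_\infty$, and $s>0$ by $s\ge1$, at the cost of changing $c_0$. Indeed, the other terms are unchanged when a constant is added to $f$, and $\Var_\pi f\le(\operatorname{osc}f)^2$.

The remaining facts are standard.
\begin{itemize}
\item The Hellinger distance between finite measures, $\mathsf h(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, does not increase under measurable maps. For probability measures, $\mathsf h(\mu,\mu')^2\le\KL(\mu|\mu')$ and $\|\mu-\mu'\|^2\le2\KL(\mu|\mu')$ (Pinsker).
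\item If $d\mu'/d\mu$ is proportional to $e^f$, then $\KL(\mu|\mu')\le(\operatorname{osc}f)^2/8$ (Hoeffding).
\item A martingale started at $0$, with increments bounded by $a_i$, satisfies $\PP(Z_n\le-z)\le\exp(-z^2/(2\sum_ia_i^2))$ for $z>0$ (Azuma).
\item A proper local diffeomorphism of a Euclidean space is a diffeomorphism (Hadamard).
\end{itemize}

\end{document}
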